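# Exact Last-iterate Rates for Optimistic Gradient Descent/Ascent with a Slow Critic in Zero-sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Lee, Zhang and Luo (2021a) solve discounted zero-sum Markov games by giving each state its own copy of Optimistic Gradient Descent/Ascent (OGDA), with step size $\eta$, and coupling the copies through a critic with learning rates $\alpha_t$. We determine how far their guarantees can be improved. For a bounded number of actions and the usual learning rates, the worst-case duality gap of the $T$-th iterate has order exactly
$$\tfrac1{1-\gamma}\min\big\{1,\ \sqrt{\alpha_T}/\eta+\sqrt{\varepsilon/\eta}\big\},$$
where $\varepsilon$ is the estimation error. The lower bound comes from a short chain of matching-pennies states, in which the critic carries each state's oscillation to the next at twice the frequency. We also find the exact asymptotic rate on a fixed game. It follows that no non-increasing choice of $\alpha_t$ gives both a $1/\sqrt T$ worst-case rate and superpolynomial convergence on every game.

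## 1 Introduction

A common way to solve a zero-sum Markov game is to run a matrix-game learner at every state, while a slowly updated critic supplies the continuation values. Wei et al. (2021a) used this design with OGDA to obtain a decentralized, symmetric and rational algorithm with a finite-time last-iterate guarantee. Slow critics have since been used with other learners and in other settings (Ding et al., 2022; Cen et al., 2023; Yang and Ma, 2023; Cai et al., 2023; Ma, 2026).

In a matrix game, OGDA has two guarantees at once. Its last iterate has duality gap $O(1/\sqrt T)$ uniformly over games (Cai et al., 2022; Gorbunov et al., 2022), and it converges linearly on each fixed game (Wei et al., 2021b). The guarantees for Markov games are weaker. The uniform bound concerns only the time-averaged gap, the fixed-game bound is sublinear, and both deteriorate with the number of states. Wei et al. (2021a) remark that another learning rate for the critic might do better.

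We identify which of these losses are real. Our main result is a lower bound showing that, in the worst case, the iterate at time $T$ is no better than what OGDA guarantees in a matrix game after $1/\alpha_T$ steps. A new analysis gives a matching upper bound. For the original learning rate, a bounded number of actions and $H=2/(1-\gamma)$, the outcome is as follows.

| | Wei et al. (2021a) | This paper |
|---|---|---|
| Step size | $\eta\lesssim H^{-5/2}\lvert\mathcal S\rvert^{-1/2}$ | $\eta\lesssim H^{-1}$ |
| Duality gap | $\lvert\mathcal S\rvert H^2\big(\frac{\sqrt{\log T}}{\eta\sqrt T}+\sqrt{\frac\varepsilon\eta}\big)$, on average | $\frac{H^{3/2}}{\eta\sqrt T}+H\sqrt{\frac\varepsilon\eta}$, last iterate, tight |
| Squared distance on a fixed game, $\varepsilon=0$ | $T^{-1}$ | $T^{-(6-2\gamma)}$, tight |

We also settle the question of other learning rates. The original one has the best possible worst-case rate. A more slowly decaying one improves the asymptotic rate on each game, but makes the worst case worse.

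### 1.1 Related Work

**Comparison with lower bounds for static games (Golowich et al., 2020).** The $\Omega(1/\sqrt T)$ lower bound for optimistic gradient methods uses a bilinear game with small payoffs, and the first state of our construction is such a game. To our knowledge, no stronger lower bound was known for OGDA with a slow critic. Ours is larger by a factor of order $\sqrt{T\alpha_T}$, which cannot come from a game with one state.

**Comparison with time-varying games (Anagnostides et al., 2023; Feng et al., 2023).** These works study OGDA under externally prescribed changes in the payoffs. Feng et al. show that periodic changes can make it diverge. Our game is fixed, and the periodic forcing is produced by the algorithm itself.

**Comparison with regularized and switching methods (Cen et al., 2023; Song et al., 2023).** Cen et al. reach gap $\xi$ in $\widetilde O(|\mathcal S|H^5/\xi)$ iterations using entropy regularization. Song et al. obtain linear convergence by alternating between two algorithms. Our lower bounds concern the algorithm of Wei et al. (2021a), and show that retuning its critic cannot give either improvement while keeping a uniform guarantee. For the last iterate of that algorithm, Cen et al. derive the iteration bound $\widetilde O(|\mathcal S|^5n^{1/2}H^{16}/(C^4\xi^2))$, where $n$ counts the actions and $C$ is a game-dependent constant. We obtain $O(n^{5/2}H^5/\xi^2)$.

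## 2 Preliminaries

A game is a tuple $(\mathcal S,\mathcal A,\mathcal B,\sigma,p,\gamma)$ with finite state and action sets, losses $\sigma(s,a,b)\in[0,1]$ paid by Player 1 to Player 2, transition kernel $p$, and discount factor $\gamma\in[\frac12,1)$. We put
$$H=\frac2{1-\gamma}\ge4,\qquad n=|\mathcal A|+|\mathcal B|.$$
For stationary policies $z=(x,y)$, let $V^s_{x,y}$ be the expected discounted loss from $s$, and let
$$\mathrm{Gap}(z)=\max_{s,x',y'}\big(V^s_{x,y'}-V^s_{x',y}\big).$$
Let $V_\star$ be the minimax value (Shapley, 1953), and set $Q^s_\star(a,b)=\sigma(s,a,b)+\gamma\mathbb E_{s'\sim p(\cdot|s,a,b)}V^{s'}_\star$. We write $\Delta_Q$ for the duality gap in a matrix game $Q$, and $\mathrm{dist}_\star(z^s)$ for the Euclidean distance from $z^s$ to the equilibria of $Q_\star^s$.

We use two known facts. The first is from Wei et al. (2021a, Appendix F). The second holds for some game-dependent $C>0$ (Gilpin et al., 2012; Wei et al., 2021b, Theorem 5). For all $z$ and $s$,
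$$\mathrm{Gap}(z)\le H\max_{s'}\Delta_{Q_\star^{s'}}(z^{s'}),\qquad \Delta_{Q^s_\star}(z^s)\ge C\,\mathrm{dist}_\star(z^s).\tag{1}$$

## 3 Algorithm and Main Results

A *schedule* is a non-increasing sequence $1=\alpha_1\ge\alpha_2\ge\dots>0$.

**Algorithm 1 (Wei et al., 2021a).** Start from $\hat z_1=z_1$ and $V_0=0$. In round $t$, at every state $s$, let $Q_t^s(a,b)=\sigma(s,a,b)+\gamma\mathbb E_{s'\sim p(\cdot|s,a,b)}V_{t-1}^{s'}$ and set
$$\begin{aligned}
\hat x^s_{t+1}&=\Pi(\hat x^s_t-\eta\ell^s_t),& x^s_{t+1}&=\Pi(\hat x^s_{t+1}-\eta\ell_t^s),\\
\hat y^s_{t+1}&=\Pi(\hat y^s_t+\eta r^s_t),& y^s_{t+1}&=\Pi(\hat y^s_{t+1}+\eta r_t^s),\\
V_t^s&=(1-\alpha_t)V^s_{t-1}+\alpha_t\rho^s_t.
\end{aligned}$$
Here $\Pi$ is the Euclidean projection onto the simplex. The estimates $\ell_t^s,r_t^s,\rho_t^s$ are within Euclidean distance $\varepsilon$ of $Q_t^sy_t^s$, $Q_t^{s\top}x_t^s$ and $x_t^{s\top}Q_t^sy_t^s$ respectively.

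Call a time $T$ *regular* if $t^2\alpha_t\le T^2\alpha_T$ for all $t\le T$. Call a schedule *admissible* if $1/\alpha_t-1/\alpha_{t-1}\le1/H$ for all $t\ge2$. The schedules
$$\alpha_t=\Big(\frac{H+1}{H+t}\Big)^{\lambda},\qquad0<\lambda\le1,\tag{2}$$
are admissible, and every time is regular for them. Wei et al. (2021a) take $\lambda=1$. All our lower bounds use uniform initial policies.

**Theorem 1 (Lower bound).** There is an absolute constant $c>0$ such that the following hold for every $\gamma$, every $\eta\in(0,1]$ and every schedule.

(a) For each regular $T$, there is a game with two actions per player and $O(\log(2+T\alpha_T))$ states on which Algorithm 1, with $\varepsilon=0$, has
$$\mathrm{Gap}(\hat z_t)\ge cH\min\{1,\sqrt{\alpha_T}/\eta\}\quad\text{in all rounds }t\in[T-1/\alpha_T,\,T].$$
Only Player 1 affects the transitions, and all transition probabilities are positive.

(b) For each $\varepsilon>0$, there are a one-state game and valid estimates for which $\mathrm{Gap}(\hat z_t)\ge cH\min\{1,\sqrt{\varepsilon/\eta}\}$ for all $t$.

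**Theorem 2 (Matching upper bound).** Suppose that the schedule is admissible and $\eta\le1/(4nH)$. For every game, every initialization and every $T$,
$$\mathrm{Gap}(\hat z_T)=O\Big(\frac{n^{1/4}H\sqrt{\alpha_T}}{\eta}+H\sqrt{\frac\varepsilon\eta}\Big),$$
with an absolute implied constant.

**Theorem 3 (Rate on a fixed game).** Let $\varepsilon=0$ and $P_t=\prod_{\tau\le t}(1-(1-\gamma)\alpha_\tau)$.

(a) Under the hypotheses of Theorem 2, if $\alpha_t\to0$, then $\max_s\mathrm{dist}_\star(\hat z_t^s)=O(P_t)$. The implied constant depends on the game and the algorithm's parameters.

(b) For each $\gamma$ there is a three-state game, with a state $s$, such that for every schedule, every $\eta\le1$ and every $t\ge2$,
$$\max_{|j|\le1}\mathrm{dist}_\star(\hat z^s_{t+j})\ge\eta P_{t-1}/40.$$
In this game, $\mathrm{Gap}(z)\ge\mathrm{dist}_\star(z^s)/3$.

For $\lambda=1$ we have $P_t=\Theta_\gamma(t^{-(3-\gamma)})$, which gives the last row of the table. For that schedule, a disjoint union of $O(H)$ games from Theorem 1(a) keeps the gap large throughout $[T/2,T]$. The lower bound therefore also holds for the time-averaged gap studied by Wei et al. (2021a).

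Our constant $c$ is very small, so Theorem 1 is a statement about orders of growth. The step-size condition of Wei et al. (2021a) does not involve $n$, because their one-step lemma uses the largest entry of $Q$ where the spectral norm is needed. Some dependence on $n$ is to be expected, since making $m$ copies of every action multiplies the effective step size by $m$.

### 3.1 Choice of the Schedule

Fix $\gamma$, $\eta\le1/(16H)$ and $\varepsilon=0$. Let $\mathcal G(T)$ be the supremum of $\mathrm{Gap}(\hat z_T)$ over games with two actions per player. The next result assumes neither admissibility nor regularity.

**Corollary 4.** Every schedule satisfies the following.

1. $\limsup_T\sqrt T\,\mathcal G(T)=\Omega(H^{3/2}/\eta)$.
2. Suppose that $\mathcal G(T)=O(T^{-\lambda/2})$ for some $\lambda\in(0,1]$. On the game of Theorem 3(b), the distance to equilibrium is then infinitely often at least $\exp(-O(t^{1-\lambda}))$ if $\lambda<1$, and at least $t^{-O(1)}$ if $\lambda=1$.
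3. If convergence on that game is linear, then $\mathcal G(T)$ does not tend to zero.

By Theorems 2 and 3(a), the schedules (2) attain items 1 and 2. They thus trace out the whole trade-off between the two exponents.

### 3.2 Rationality

Wei et al. (2021a) observe that playing against a stationary opponent is self-play in a game where the opponent has one action. Through this reduction, Theorems 2 and 3(a) also bound the last iterate's suboptimality and its distance to the set of best responses.

## 4 Analysis Overview

**Review for matrix games.** Consider matching pennies with stakes $\omega/(2\eta)$, and encode the two mixed strategies as one complex number. In each round, OGDA rotates this number by an angle of about $\omega$ and shrinks it by a factor of about $1-\omega^2/2$. The oscillation survives until time $T$ when $\omega\lesssim1/\sqrt T$, which gives a gap of order $1/(\eta\sqrt T)$. To obtain a larger gap, we must keep a faster oscillation alive.

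**Overview of our proofs.** Steps 1–3 give the lower bound, and Steps 4–5 give the upper bound.

**Step 1 (Appendix B): A slow source.** One state oscillates freely at a frequency $\omega_0$ of order $1/\sqrt T$.

**Step 2 (Appendix C): The critic doubles the frequency.** The payoff is bilinear, so an oscillation at frequency $\omega$ makes it oscillate at frequency $2\omega$. Suppose that an action at another state leads to this one. The critic then shakes the equilibrium of that other state at frequency $2\omega$, with speed of order up to $\min\{\alpha_T,\omega\}$.

**Step 3 (Appendix D): Resonance.** We give the other state twice the stakes, so that its natural frequency is $2\omega$. The forcing overcomes the damping as long as $\omega^2\ll\alpha_T$. Repeating the construction takes the frequency from $1/\sqrt T$ to order $\sqrt{\alpha_T}$.

The difficulty is that each level squares the signal and so doubles its relative errors. We avoid this accumulation by controlling how fast the amplitude varies. That rate at most triples from one level to the next, while the damping rate quadruples.

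**Step 4 (Appendix E): A potential without a comparator.** We track the length of the OGDA step, as in the static analyses of Cai et al. (2022) and Gorbunov et al. (2022). Following Mokhtari et al. (2020), we view OGDA as an inexact proximal method. Our potential pays only quadratically for errors. We can therefore add a regularizer of size $\theta$ in the analysis and count it as an error. This shows that steps have length $O(\sqrt\theta)$ as long as the scaled payoffs drift by at most $\theta^{3/2}/2$ per round.

**Step 5 (Appendix E): Bounding the drift.** The drift is at most of order $\alpha_t$ times the sum of the step length and the critic's scaled error. We bound that error by weighted regret, as do Wei et al. (2021a) and Yang and Ma (2023). For bounded $n$ and large $t$, this permits $\theta\approx\alpha_t+\eta\varepsilon$. No sum over states is taken.

**Obtaining the rate on a fixed game (Appendix G).** Near equilibrium, the players' regret is of second order in the critic's error. The critic then contracts like damped value iteration.

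## 5 Conclusion and Future Directions

The critic's schedule determines both rates of Algorithm 1. The worst-case gap scales as $\sqrt{\alpha_T}$, and the error on a fixed game scales as $P_T$. Three questions remain open: the sharp dependence on the number of actions, the worst case for a fixed number of states, and whether non-monotone schedules can escape Corollary 4.

## Appendix A. Notations and the Hard Game

### A.1 States with Two Actions

Name the actions $a,b\in\{\pm1\}$. Encode a pair of mixed strategies as $w=u+iv$, where $u=\mathbb Ea$ and $v=\mathbb Eb$. Suppose that
$$\eta Q_t(a,b)=\text{const}+\tfrac12(\omega ab+f_ta+f'_tb).$$
With exact estimates, the policy updates become
$$\hat w_{t+1}=\Pi(\hat w_t+g_t),\qquad w_{t+1}=\Pi(\hat w_{t+1}+g_t),\qquad g_t=i\omega w_t-f_t+if_t',\tag{3}$$
where $\Pi$ now projects onto the square $[-1,1]^2$. Uniform initialization means $\hat w_1=w_1=0$.

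### A.2 The Game

We first fix a large absolute constant $L$, and then a constant $\vartheta>0$ that is sufficiently small in terms of $L$. In Appendices A–D, the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $L$, $\vartheta$ or the state.

Fix a regular $T$, and put $\alpha=\alpha_T$ and $\bar\omega=\vartheta\min\{\eta,\sqrt\alpha\}$. Let $K\ge0$ be the least integer with $2^{-K}\bar\omega\le2L^3/\sqrt T$, and put $\omega_k=2^{k-K}\bar\omega$ for $0\le k\le K$. Then $K=O(\log(2+T\alpha))$, and
$$\omega_k\le\vartheta,\qquad\omega_k^2\le\vartheta^2\alpha.\tag{4}$$

The states are $\circ,0,1,\dots,K$. The losses, which lie in $[0,1]$, are
$$\sigma(\circ,a,b)=\tfrac12,\qquad\sigma(0,a,b)=\tfrac12+\tfrac{\omega_0}{2\eta}(a-\tfrac14)b,\qquad\sigma(k,a,b)=\tfrac12+\tfrac{\omega_k}{2\eta}ab\quad(k\ge1).$$
From every state, the game moves to $K$ with probability $\frac14$, to a uniformly random state with probability $\frac14$, and to $\circ$ with probability $\frac12$. There is one exception. When $a=+1$ is played at a state $k\ge1$, probability $\kappa_k\le\frac12$ is diverted from $\circ$ to $k-1$. We choose the $\kappa_k$ in Lemma 7.

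Define
$$E_t^k=\eta(V_t^k-V_t^\circ),\qquad R_t^k=\eta(\rho_t^k-\rho_t^\circ),\qquad X_t^k=R_t^k-E^k_{t-1}.$$
For $k\ge1$ put $f_t^k=\gamma\kappa_kE_{t-1}^{k-1}$ and $m_t^k=-if_t^k/\omega_k$. Put $f_t^0=0$ and $m_t^0=\frac14$. The matrix $Q_t^\circ$ has equal entries, and for $k\ge1$,
$$\eta(Q^k_t-Q_t^\circ)(a,b)=\tfrac12\omega_kab+\tfrac12(1+a)f_t^k.$$
Hence at every state $k\ge0$, omitting the superscript,
$$g_t=i\omega_k(w_t-m_t),\qquad R_t=\tfrac{\omega_k}4\operatorname{Im}\big((w_t-m_t)^2\big)+\tfrac12f_t.\tag{5}$$

Since $E_t=(1-\alpha_t)E_{t-1}+\alpha_tR_t$, induction on $k$ gives $|R_t^k|,|E_t^k|\le\omega_k$. Consequently $|m_t^k|\le\kappa_k/2$ for $k\ge1$, and $|m_t^k|\le\frac14$ for all $k$.

Finally, put $q_t=\hat w_t-m_t$ and $\delta_t=m_{t+1}-m_t$. The critic's update gives
$$X_{t+1}=(1-\alpha_t)X_t+R_{t+1}-R_t,\qquad\delta_t^{k+1}=-\frac{i\gamma\kappa_{k+1}}{2\omega_k}\,\alpha_tX_t^k.\tag{6}$$
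The sequences $w,\hat w,E$ at states $0,\dots,k$ form a closed system. They do not depend on $\kappa_j$ for $j>k$, so the $\kappa_k$ can be chosen in order.

### A.3 Ringing and Tuned States

Define the windows
$$I_k(j)=\{t\ge1:\ 0\le T-t\le L/(j\omega_k^2)\},$$
and note that $I_{k+1}(1)=I_k(4)$. If $K\ge1$, then $\omega_0>L^3/\sqrt T$, so all windows lie in $[(1-L^{-5})T,T]$. Regularity then gives
$$\alpha\le\alpha_t\le(1+3L^{-5})\alpha\quad\text{on all windows.}\tag{7}$$
Put
$$\mu_k=\tfrac12\omega_0\omega_k,\qquad\chi^k_t=e^{(i\omega_k-\mu_k)(t-T)},\qquad h_k=\tfrac12\omega_k^2-\mu_k,\qquad r=\tfrac14e^{-L/4},\qquad r_{\min}=\tfrac14e^{-2L^6}.$$
Then $\chi_t^{k+1}=(\chi_t^k)^2$, and $|\chi_t^k|\ge1$ for $t\le T$. For $k\ge1$ we have $h_k\in[\omega_k^2/4,\omega_k^2/2]$, and $r|\chi_t^k|\le\frac14$ on $I_k(1)$. In the following definitions, the bounds on increments of $A_t$ and $B_t$ are required only for $t<T$.

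State $k$ **rings** if there are complex numbers $A_t$ with $|A_T|\ge r_{\min}$ such that, for all $t\in I_k(3)$, the point $\hat w_{t+1}$ is interior to the square and
$$|\delta_t|\le\omega_k^2,\qquad|q_t-A_t\chi_t|\le\sqrt\vartheta,\qquad|A_{t+1}-A_t|\le\tfrac32L^{-2}\omega_k^2|A_T|.$$

State $k\ge1$ is **tuned** if there are complex numbers $B_t$ with $|B_T|=r$ such that, for all $t\in I_k(1)$,
$$\big|\delta_t+h_k(B_t\chi_t-\overline{B_t\chi_t})\big|\le L^{-3}h_kr|\chi_t|,\qquad|B_{t+1}-B_t|\le L^{-2}\omega_k^2r.$$

Summing the increments gives $|A_t-A_T|\le|A_T|/L$ and $|B_t-B_T|\le r/L$ on the respective windows. When a state $k$ is fixed, we write $\omega=\omega_k$, $h=h_k$ and $\Lambda=e^{i\omega-\omega^2/2}$. We repeatedly use $\sum_{j\ge0}|\Lambda|^j=O(\omega^{-2})$.

## Appendix B. Proof for Step 1: A Slow Source

**Lemma 5.** Suppose that $t\ge2$ and $|\delta_{t-1}|,|\delta_t|\le\omega^2$. Then
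$$w_t-m_t=q_{t+1}+O(\omega^2),\qquad(1-i\omega)q_{t+1}+N_t=q_t-\delta_t+O(\omega^3),$$
where $N_t$ lies in the normal cone of the square at $\hat w_{t+1}$. If $\hat w_{t+1}$ is interior, then
$$q_{t+1}=\Lambda q_t-\delta_t+O(\omega^3).\tag{8}$$

*Proof.* We always have $|g_t|\le2\omega$, so $w_t-w_{t-1}=O(\omega)$. By (5), $g_t-g_{t-1}=O(\omega^2)$. Since $w_t=\Pi(\hat w_t+g_{t-1})$ and $\hat w_{t+1}=\Pi(\hat w_t+g_t)$, it follows that $w_t=\hat w_{t+1}+O(\omega^2)$. This proves the first claim and gives $g_t=i\omega q_{t+1}+O(\omega^3)$.

Substituting into $\hat w_{t+1}+N_t=\hat w_t+g_t$ proves the second claim. For (8), use $N_t=0$ and $(1-i\omega)^{-1}=\Lambda+O(\omega^3)$. ∎

**Lemma 6.** State $0$ rings.

*Proof.* Here $\delta_t=0$, $q_1=-\frac14$ and $q_2=\Lambda q_1+O(\omega^2)$. As long as $|q_t|\le\frac12$, the next iterate is interior, and (8) gives $q_t=-\frac14\Lambda^{t-1}+O(\omega)$. By induction, this holds for all $t$.

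Since $\chi^0_t=\Lambda^{t-T}$, we may take the constant sequence $A_t=-\frac14\Lambda^{T-1}$. Its modulus is at least $r_{\min}$ because $\omega_0^2T\le4L^6$. ∎

## Appendix C. Proof for Step 2: Doubling the Frequency

**Lemma 7.** If $k<K$ and state $k$ rings, then some $\kappa_{k+1}\in(0,r_{\min}/2]$ makes state $k+1$ tuned.

*Proof.* Unmarked quantities refer to state $k$. Let $t_1$ be the second element of $I_k(3)$. For $t_1\le t\le T$, Lemma 5 shows that both $q_{t+1}$ and $w_t-m_t$ equal $e^{i\omega}q_t+O(\omega^2)$. Moreover, $|f_{t+1}-f_t|=\omega|\delta_t|\le\omega^3$. Thus (5) gives, for $t_1\le t<T$,
$$R_{t+1}-R_t=\tfrac{\omega^2}2\operatorname{Im}(iq_t^2)+O(\omega^3).$$

Define
$$G=\frac{i\omega^2/2}{e^{2i\omega}-1+\alpha},\qquad S_t=|G|\,|A_T\chi_t|^2.$$
The denominator of $G$ has modulus between $\omega$ and $2\omega+\alpha$. Together with (4), this gives
$$|G|\le\omega,\qquad\omega^3/\alpha\le8\vartheta|G|\le L^{-5}S_t.\tag{9}$$

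Let $D_t=X_t-\operatorname{Im}(Gq_t^2)$. By (6) and the definition of $G$,
$$D_{t+1}=(1-\alpha_t)D_t-(\alpha_t-\alpha)\operatorname{Im}(Gq_t^2)+O(\omega^3).$$
Ringing implies $|Gq_t^2|\le2S_t$. Hence (7) and (9) yield
$$|D_{t+1}|\le(1-\alpha)|D_t|+O(L^{-5})\,\alpha S_t.$$
We have $D_{t_1}=O(\omega)$, and $S_\tau=S_te^{2\mu_k(t-\tau)}$ with $2\mu_k\le\alpha/2$. Unrolling the recursion therefore gives
$$|D_t|\le O(\omega)e^{-\alpha(t-t_1)}+O(L^{-5})S_t.$$
On $I_k(4)$ we have $t-t_1\ge\omega^{-2}$, so the first term is $O(\omega^3/\alpha)=O(L^{-5})S_t$. Replacing $q_t$ by $A_t\chi_t$ changes $Gq_t^2$ by $O(\sqrt\vartheta/r_{\min})S_t$. Using (7) once more, we obtain on $I_k(4)=I_{k+1}(1)$ that
$$\alpha_tX_t=\alpha\operatorname{Im}\big(GA_t^2\chi_t^{k+1}\big)+O(L^{-5})\,\alpha S_t.\tag{10}$$

Now choose
$$\kappa_{k+1}=\frac{4\omega h_{k+1}r}{\gamma\alpha|G||A_T|^2},\qquad B_t=\frac{rGA_t^2}{|G||A_T|^2}.$$
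By (9) and $h_{k+1}\le2\omega^2$, we have $\kappa_{k+1}\le128\vartheta r/r_{\min}^2\le r_{\min}/2$. Since $i\operatorname{Im}Z=(Z-\bar Z)/2$, equations (6) and (10) give
$$-\delta_t^{k+1}=h_{k+1}\big(B_t\chi_t^{k+1}-\overline{B_t\chi_t^{k+1}}\big)+O(L^{-5})\,h_{k+1}r|\chi_t^{k+1}|.$$
Finally, $|B_T|=r$ and
$$|B_{t+1}-B_t|\le3(1+1/L)L^{-2}\omega^2r\le L^{-2}\omega_{k+1}^2r.$$
So state $k+1$ is tuned. ∎

## Appendix D. Proof for Step 3: Resonance

**Lemma 8.** Every tuned state rings.

*Proof.* We make no assumption about the iterates before the window $I_k(1)$.

*The iterates leave the boundary.* Tuning and $r|\chi_t|\le\frac14$ give $|\delta_t|\le0.26\,\omega^2$ on $I_k(1)$. The normal vector in Lemma 5 satisfies $\langle N_t,\hat w_{t+1}\rangle\ge|N_t|$, where the inner product is that of $\mathbb R^2$. Hence
$$\langle N_t,(1-i\omega)q_{t+1}\rangle\ge(1-\tfrac14-2\omega)|N_t|\ge0.$$
From the second element of $I_k(1)$ onward, Lemma 5 therefore gives
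$$\sqrt{1+\omega^2}\,|q_{t+1}|\le|q_t|+0.27\,\omega^2.$$
This recursion contracts at a rate of order $\omega^2$ to a value below $0.55$. Fix an integer $t_2$ with $0.95L\le\omega^2(T-t_2)\le0.96L$. As $L$ is large, $|q_t|\le0.6$ for $t_2\le t\le T+1$. These iterates have $|\hat w_t|\le0.85$, so they are interior and (8) applies.

*The resonant part dominates.* Write $-\delta_t=h(\tilde B_t\chi_t-b_t)$, where $b_t=\overline{B_t\chi_t}$ and $|\tilde B_t-B_t|\le L^{-3}r$. Define
$$A_{t_2}=q_{t_2}/\chi_{t_2},\qquad A_{t+1}=e^{-h}A_t+(1-e^{-h})\tilde B_t.$$
We have $e^{-h}\chi_{t+1}=\Lambda\chi_t$ and $(1-e^{-h})\chi_{t+1}=h\chi_t(1+O(\omega))$. By (8), the remainder $D_t=q_t-A_t\chi_t$ satisfies
$$D_{t+1}=\Lambda D_t-hb_t+O(\omega^3),\qquad D_{t_2}=0.$$
Also $b_{t+1}=e^{-i\omega}b_t+O(\omega^2)$ and $|\Lambda-e^{-i\omega}|\ge\omega$. Therefore $D_t'=D_t-hb_t/(\Lambda-e^{-i\omega})$ differs from $D_t$ by $O(\omega)$ and obeys $D'_{t+1}=\Lambda D'_t+O(\omega^3)$. It follows that $|D_t|=O(\omega)\le\sqrt\vartheta$.

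*The amplitude varies slowly.* The definition of $A_t$ gives
$$A_{t+1}-B_{t+1}=e^{-h}(A_t-B_t)+(1-e^{-h})(\tilde B_t-B_t)-(B_{t+1}-B_t).$$
Initially, $|A_{t_2}-B_{t_2}|\le1/|\chi_{t_2}|\le e^{-\mu_k(t-t_2)}$ for every $t\le T$. Since $h+\mu_k=\omega^2/2$, unrolling gives
$$|A_t-B_t|\le e^{-\omega^2(t-t_2)/2}+L^{-3}r+\frac{L^{-2}\omega^2r}{1-e^{-h}}.$$
On $I_k(3)$, the first term is at most $e^{-0.3L}\le L^{-3}r$. Consequently $|A_T|=(1+O(L^{-2}))r\ge r_{\min}$, and
$$|A_{t+1}-A_t|=(1-e^{-h})|\tilde B_t-A_t|\le L^{-2}\omega^2r+3hL^{-3}r\le\tfrac32L^{-2}\omega^2|A_T|.$$
This verifies all the conditions for ringing. ∎

## Appendix E. Proof for Steps 4 and 5: Tracking the Critic

We now consider an arbitrary game under the hypotheses of Theorem 2. The symbols introduced here are independent of those in Appendices A–D. We omit the state superscript.

We may assume $\varepsilon\le1$, since Theorem 2 is trivial otherwise. By induction, $V_t$, $\rho_t$ and the entries of $Q_t$ are then at most $H$ in absolute value. Define
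$$M_t=\eta\begin{pmatrix}0&Q_t\\-Q_t^\top&0\end{pmatrix},\qquad g_t=\eta(\ell_t,-r_t)=M_tz_t+e_t.$$
The matrix $M_t$ is skew-symmetric with spectral norm at most $\frac18$, and $\|e_t\|\le\sqrt2\eta\varepsilon$. The domain $\Delta_{\mathcal A}\times\Delta_{\mathcal B}$ has diameter at most $2$, and its points have norm at most $\sqrt2$. Put
$$j_t=z_t-\hat z_t,\qquad h_t=\hat z_{t+1}-z_t,\qquad d_t=j_t+h_t,$$
$$\mathcal E_t=\eta\|V_t-V_\star\|_\infty,\qquad\nu_t=\sqrt n\,\eta\|V_{t-1}-V_{t-2}\|_\infty.$$
Then $\|(M_t-M_{t-1})z\|\le\nu_t$ for every feasible $z$.

For $t\ge2$ and feasible $z'$, the projections satisfy
$$\langle g_t+d_t,z'-\hat z_{t+1}\rangle\ge0,\qquad\langle g_{t-1}+j_t,h_t\rangle\ge0.\tag{11}$$
Both inequalities also hold for each player's block separately, and the first holds for $t=1$ too. The first implies
$$\eta\,\Delta_{Q_t}(\hat z_{t+1})\le2(\|d_t\|+\|h_t\|+\|e_t\|).\tag{12}$$
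Adding their $x$-blocks gives the usual one-step regret bound
$$\langle g_t^x,x_t-x'\rangle\le\tfrac12\big(\|\hat x_t-x'\|^2-\|\hat x_{t+1}-x'\|^2-\|j^x_t\|^2-\|h_t^x\|^2\big)-\langle g^x_t-g^x_{t-1},h^x_t\rangle.\tag{13}$$
Take $x'$ to be any minimax strategy $x_\star$ of $Q_\star$. Since $x_\star^\top Q_\star y_t\le V_\star$, we get
$$\eta(\rho_t-V_\star)\le\gamma\mathcal E_{t-1}+\tfrac12\|\hat x_t-x_\star\|^2-\tfrac12\|\hat x_{t+1}-x_\star\|^2+\|g_t-g_{t-1}\|\|h_t\|+3\eta\varepsilon.\tag{14}$$
The same bound holds for $\eta(V_\star-\rho_t)$, with $y$ in place of $x$.

We will choose large absolute constants $K_1$ and then $K_2$. Set
$$\beta_t=2\sqrt n\,\alpha_t+\eta\varepsilon,\qquad\theta_t=\min\big\{\beta_t^{2/3},\ K_2\big(\beta_t+(H\beta_t^2)^{2/3}\big)\big\}.$$
Admissibility gives $(1-\alpha_t/H)\beta_{t-1}\le\beta_t\le\beta_{t-1}$. Let $t_0$ be the first time with $\beta_t\le1$; if there is none, Theorem 2 is trivial. Then $t_0\ge2$ and $\beta_{t_0}\ge\frac34$. For $t\ge t_0$,
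$$2\alpha_t\le\beta_t\le\theta_t\le1,\qquad\theta_t^{3/2}\le\beta_t,\qquad1\le\frac{\theta_{t-1}}{\theta_t}\le\Big(1-\frac{\alpha_t}H\Big)^{-4/3}\le1+\frac{\theta_t}4.\tag{15}$$

Define
$$\zeta_t=e_t-M_th_t-\theta_t\hat z_{t+1},\qquad\Phi_t=\|d_t+\zeta_t\|^2+2\|\zeta_t\|^2.$$
Then $g_t=(M_t+\theta_tI)\hat z_{t+1}+\zeta_t$, and for $t\ge t_0$,
$$\|\zeta_t\|^2\le\tfrac1{32}\|h_t\|^2+16\theta_t^2,\qquad\tfrac23\|d_t\|^2\le\Phi_t\le2\|d_t\|^2+4\|\zeta_t\|^2.\tag{16}$$

**Lemma 9.** If $t>t_0$ and $\nu_t\le\frac12\theta_t^{3/2}$, then
$$(1+\theta_t/2)\Phi_t+\tfrac14\|h_t\|^2\le\Phi_{t-1}+81\theta_t^2.$$

*Proof.* By (11), the three quantities
$$\langle g_{t-1}+d_{t-1},j_t\rangle,\qquad\langle g_{t-1}+j_t,h_t\rangle,\qquad-\langle g_t+d_t,d_t\rangle$$
are nonnegative. Put $k_t=j_t-d_{t-1}$. Adding them and expanding the inner products gives
$$\|d_t\|^2\le\|d_{t-1}\|^2-\|k_t\|^2-\|h_t\|^2-2\langle g_t-g_{t-1},d_t\rangle.$$
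Next,
$$g_t-g_{t-1}=(M_t+\theta_tI)d_t+b_t+\zeta_t-\zeta_{t-1},\tag{17}$$
where $b_t=(M_t-M_{t-1}+(\theta_t-\theta_{t-1})I)\hat z_t$. By (15), $\|b_t\|\le\theta_t^{3/2}$.

We substitute (17) and use $\langle M_td_t,d_t\rangle=0$ and $d_t=d_{t-1}+k_t+h_t$, together with
$$2\|b_t\|\|d_t\|\le\theta_t\|d_t\|^2+\theta_t^2,\qquad2\langle\zeta_{t-1},k_t+h_t\rangle\le3\|\zeta_{t-1}\|^2+\|k_t\|^2+\tfrac12\|h_t\|^2.$$
The result is
$$\Phi_t\le\Phi_{t-1}+3\|\zeta_t\|^2-\tfrac12\|h_t\|^2-\theta_t\|d_t\|^2+\theta_t^2.$$
Add $\frac12\theta_t\Phi_t\le\theta_t\|d_t\|^2+2\|\zeta_t\|^2$, and bound $5\|\zeta_t\|^2$ by (16). ∎

**Lemma 10.** For every $t\ge t_0$ and every state,
$$\Phi_t\le324\,\theta_t,\qquad\|h_t\|\le45\sqrt{\theta_t},\qquad\mathcal E_t\le K_1H\beta_t.$$

*Proof.* Constants in $O(\cdot)$ do not depend on $K_1$ or $K_2$. Fix an equilibrium $(x_\star,y_\star)$, and let
$$W_t^+=\tfrac12\|\hat x_{t+1}-x_\star\|^2+\Phi_t/\sqrt{\theta_{t+1}}.$$
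Define $W_t^-$ in the same way with $y$, and put
$$Y_t=\max_{s,\pm}\big\{\pm\eta(V_t^s-V_\star^s)+\alpha_tW_t^{s,\pm}\big\}\ \ge\ \mathcal E_t.$$
We prove the first two claims together with $Y_t\le K_1H\beta_t$, by induction.

At $t_0$ we have $\|d_{t_0}\|,\|h_{t_0}\|\le2$, so $\Phi_{t_0}\le73$ and $Y_{t_0}=O(1)$. As $\theta_{t_0}\ge\beta_{t_0}\ge\frac34$, the claims hold for large $K_1$. We also have $\mathcal E_{t_0-1}\le2\eta H\le K_1H\beta_{t_0-1}$. Now let $t>t_0$.

*The drift is small.* We show that $\nu_t\le\frac12\theta_t^{3/2}$. We always have $\nu_t\le2\sqrt n\,\eta H\alpha_{t-1}\le\beta_t/6$, which suffices when $\theta_t=\beta_t^{2/3}$.

Otherwise, $\beta_t\le\theta_t/K_2$ and $H\beta_t^2\le(\theta_t/K_2)^{3/2}$. By (12) and the induction hypothesis, $\rho_{t-1}$ is within $O(\sqrt{\theta_t}/\eta)$ of the value of the matrix game $Q_{t-1}$. That value is within $\mathcal E_{t-2}/\eta$ of $V_\star$. Hence
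$$\nu_t\le\sqrt n\,\alpha_{t-1}\big(O(\sqrt{\theta_t})+2\mathcal E_{t-2}\big)=O\big(\beta_t\sqrt{\theta_t}+K_1H\beta_t^2\big)=O(K_1/K_2)\,\theta_t^{3/2}.$$
This suffices when $K_2$ is large in terms of $K_1$.

*The players move slowly.* Lemma 9 and (15) now give
$$(1+\theta_t/2)\Phi_t+\tfrac14\|h_t\|^2\le324\,\theta_t(1+\theta_t/4)+81\theta_t^2=324\,\theta_t(1+\theta_t/2).$$
This proves the first two claims.

*The critic is accurate.* By (17), $\|g_t-g_{t-1}\|=O(\sqrt{\theta_t})$. Lemma 9 and $\sqrt{\theta_t/\theta_{t+1}}\le1+\theta_t/2$ therefore imply
$$\|g_t-g_{t-1}\|\|h_t\|\le\frac{\|h_t\|^2}{4\sqrt{\theta_t}}+O(\theta_t^{3/2})\le\frac{\Phi_{t-1}}{\sqrt{\theta_t}}-\frac{\Phi_t}{\sqrt{\theta_{t+1}}}+O(\beta_t).$$
So (14) becomes
$$\pm\eta(\rho_t-V_\star)\le\gamma\mathcal E_{t-1}+W_{t-1}^\pm-W_t^\pm+O(\beta_t).$$
Insert this into the critic's update, using $W^\pm_{t-1}=O(1)$ and $\alpha_t\le(1-\alpha_t)\alpha_{t-1}+\alpha_t^2$. We obtain
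$$Y_t\le(1-2\alpha_t/H)Y_{t-1}+O(\alpha_t\beta_t).$$
Admissibility gives $(1-2\alpha_t/H)\beta_{t-1}\le(1-\alpha_t/H)\beta_t$. Hence $Y_t\le K_1H\beta_t-K_1\alpha_t\beta_t+O(\alpha_t\beta_t)$, which closes the induction for large $K_1$. ∎

## Appendix F. Combining the Lemmas to Obtain the Worst-case Rate

**Proof of Theorem 1.** (a) Start from Lemma 6 and apply Lemmas 7 and 8 alternately. This produces couplings $\kappa_k\le r_{\min}/2$ for which state $K$ rings. Let $w_\star=\frac14$ if $K=0$, and $w_\star=0$ otherwise. On $I_K(3)$ we have $|q_t|\ge\frac34r_{\min}$ and $|m_t-w_\star|\le\frac14r_{\min}$, so
$$|\hat w_t^K-w_\star|\ge r_{\min}/2.$$
By (4), this window contains all rounds in $[T-1/\alpha,T]$.

Let $y'$ maximize the expected immediate loss against $\hat x_t$ at every state, and let $x'$ minimize it against $\hat y_t$. The expected immediate loss is then at least $\frac12$ everywhere under $(\hat x_t,y')$, and at most $\frac12$ everywhere under $(x',\hat y_t)$. At state $K$, the two deviations from $\frac12$ add up to at least $\frac34\cdot\frac{\bar\omega}{2\eta}|\hat w_t^K-w_\star|$.

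Starting from $K$, under any policies, each step is spent at $K$ with probability at least $\frac14$. Therefore
$$\mathrm{Gap}(\hat z_t)\ge\frac H8\cdot\frac{3\bar\omega}{8\eta}\cdot\frac{r_{\min}}2=\frac{3\vartheta r_{\min}}{128}\,H\min\{1,\sqrt\alpha/\eta\}.$$

(b) Use one state with loss $\frac12+\frac\omega{2\eta}(a-\frac14)b$, where $\omega=\frac12\min\{\eta,\sqrt{\eta\varepsilon}\}$, and put $q_t=\hat w_t-\frac14$. Choose the estimates so that the increment in (3) is $g_t=(e^{i\omega}-1)q_t$. Then $|q_t|=\frac14$ and $|w_t-\hat w_t|\le\omega/4$ for all $t$.

The exact increment is $i\omega(w_t-\frac14)$, which differs from $g_t$ by at most $\frac38\omega^2\le\eta\varepsilon$. Changing one coordinate of $g_t$ by $e$ requires an estimation error of norm $|e|/(\sqrt2\eta)$, so the estimates are valid. As in (a), $\mathrm{Gap}(\hat z_t)\ge\frac H2\cdot\frac{3\omega}{8\eta}\cdot\frac14$. ∎

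**Proof of Theorem 2.** It suffices to show that $\mathrm{Gap}(\hat z_T)=O(H\sqrt{\beta_T}/\eta)$. If $H^2\beta_T>1$, this follows from $\mathrm{Gap}\le H$ and $\eta H\le1$. Otherwise $T\ge t_0+2$, and (12) and Lemma 10 give, at every state,
$$\eta\,\Delta_{Q_\star}(\hat z_T)\le O\big(\sqrt{\theta_{T-1}}\big)+2\mathcal E_{T-2}=O\big(\sqrt{\beta_T}+(H\beta_T^2)^{1/3}+H\beta_T\big)=O\big(\sqrt{\beta_T}\big).$$
Now apply (1). ∎

## Appendix G. Analysis on a Fixed Game

**Proof of Theorem 3(a).** We use the notation of Appendix E, and let constants depend on the game and the parameters. Put
$$\psi_t=\mathrm{dist}_\star^2(\hat z_{t+1})+\tfrac12\|h_t\|^2,\qquad U_t^2=\|j_t\|^2+\|h_t\|^2,\qquad F_t=\mathcal E_{t-1}+\mathcal E_{t-2}.$$
By (1) and (12), both $\mathrm{dist}_\star(\hat z_{t+1})$ and $\mathrm{dist}_\star(\hat z_t)$ are $O(U_t+F_t)$.

Let $z_\star$ be the equilibrium nearest to $\hat z_t$, and define $M_\star$ from $Q_\star$ as $M_t$ is defined from $Q_t$. Then
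$$g_t=M_\star z_t+O(\mathcal E_{t-1}),\qquad\langle M_\star z_t,z_t-z_\star\rangle\ge0,\qquad\|g_t-g_{t-1}\|\le\tfrac18(\|j_t\|+\|h_{t-1}\|)+O(F_t).$$
Adding (13) for the two players, with comparator $z_\star$, yields
$$\psi_t\le\psi_{t-1}-\tfrac14U_t^2+O\big(F_t(U_t+F_t)\big)\le\psi_{t-1}-\tfrac18U_t^2+O(F_t^2).$$
This gives $U_t^2=O(\psi_{t-1}+F_t^2)$. Since $\psi_t=O(U_t^2+F_t^2)$, it also gives $\psi_t\le(1-c_1)\psi_{t-1}+O(F_t^2)$ for some $c_1\in(0,1)$.

Let $\Psi_t=\max_s\psi^s_t+C_1\mathcal E_{t-1}^2$, with $C_1$ large. The preceding bounds and (14), again with comparator $z_\star$, show that for some $C_2$,
$$\Psi_t\le(1-c_1)\Psi_{t-1}+O(\mathcal E_{t-1}^2),\tag{18}$$
$$\mathcal E_t\le(1-(1-\gamma)\alpha_t)\mathcal E_{t-1}+C_2\alpha_t(\Psi_{t-1}+\mathcal E_{t-1}^2).$$
Set $J_t=\mathcal E_t+(2C_2/c_1)\alpha_{t+1}\Psi_t$. Once $\alpha_t\le c_1/2$, these two recursions combine to give
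$$J_t\le\big(1-(1-\gamma)\alpha_t+O(\alpha_tJ_{t-1})\big)J_{t-1}.\tag{19}$$

Lemma 10 shows that $J_t\to0$. So eventually $J_t\le(1-\frac12(1-\gamma)\alpha_t)J_{t-1}$, and telescoping gives $\sum_t\alpha_tJ_{t-1}<\infty$. Then (19) gives $J_t=O(P_t)$. Since $P_t/P_{t-1}\to1$, inequality (18) gives $\Psi_t=O(P_t^2)$. ∎

**Proof of Theorem 3(b).** Take two absorbing states, with losses $0$ and $1$. The critic's value at the second is $(1-P_t)/(1-\gamma)$. At the third state $s$, let
$$\sigma(s,a,b)=\tfrac12+\tfrac14ab-\tfrac\gamma8(1+a).$$
If $a=+1$, the game moves to the loss-$1$ state with probability $(1-\gamma)/4$. In all other cases it moves to the loss-$0$ state. Then
$$Q_t^s(a,b)=\tfrac12+\tfrac14ab-\tfrac\gamma8(1+a)P_{t-1},\qquad Q_\star^s(a,b)=\tfrac12+\tfrac14ab.$$
In the notation of (3), $g_t=\frac{i\eta}2w_t+\frac{\eta\gamma}4P_{t-1}$. Moreover, $\mathrm{dist}_\star(z^s)=|w|/\sqrt2$ and $\mathrm{Gap}(z)=(|u|+|v|)/4$.

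Let $m=\max_{|j|\le1}|\hat w_{t+j}|$. If $m\ge1$, we are done. Otherwise $\hat w_t$ and $\hat w_{t+1}$ are interior, so $|g_{t-1}|,|g_t|\le2m$ and $|w_t|\le3m$. Thus $\eta\gamma P_{t-1}/4\le3.5m$, which gives $m/\sqrt2\ge\eta P_{t-1}/40$. ∎

**Proof of Corollary 4.** Let $\lambda\in[0,1]$, and suppose that $t^\lambda\alpha_t\ge\kappa>0$ for infinitely many $t$. For each such $t$, let $T$ maximize $\tau^2\alpha_\tau$ over $\tau\le t$. Then $T$ is regular and $T^\lambda\alpha_T\ge\kappa$. Also $T^2\ge\kappa t^{2-\lambda}$, so these times $T$ are unbounded. By Theorem 1(a),
$$\mathcal G(T)\ge cH\min\{1,\sqrt\kappa\,T^{-\lambda/2}/\eta\}\quad\text{for infinitely many }T.\tag{20}$$

For item 1, apply (20) with $\lambda=1$ if $t\alpha_t\ge H/5$ infinitely often. Otherwise, $(1-\gamma)\alpha_t\le2/(5t)$ for all large $t$, so $P_t=\Omega(t^{-2/5})$. Theorem 3(b) then makes the limit superior infinite.

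For item 2, inequality (20) forces $\alpha_t=O(t^{-\lambda})$. Hence $-\log P_t$ is $O(t^{1-\lambda})$ if $\lambda<1$, and $O(\log t)$ if $\lambda=1$. The claim follows from Theorem 3(b).

For item 3, linear convergence and Theorem 3(b) force $P_t$ to decay geometrically, so $\inf_t\alpha_t>0$. Now apply (20) with $\lambda=0$. ∎
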